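# Beyond the Minimum: Which Reach and Avoid Trade-offs Have a Bellman Equation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reach-Always-Avoid (RAA) and Reach-Reach (RR) values of Sharpless et al. combine two extremal objectives by a minimum, and each decomposes into a few value functions, or critics, on the original state space. We ask what happens when the minimum is replaced by another trade-off, such as a weighted sum or a softmin. The two problems then behave in opposite ways. Three critics solve RR for **every** monotone trade-off. For RAA, the number of critics needed in addition to the avoid value equals a combinatorial invariant of the trade-off, which is **infinite** whenever the trade-off is strictly increasing on an open set. We then consider smooth, strictly increasing trade-offs among $m$ goals and $n$ hazards. A finite Bellman equation exists exactly when there are no hazards and either $m\le2$ or the trade-off is additive. Accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-n-\rho/2})$ critics, where $\rho$ is a rank that measures interaction among the goals. A cascade of ordinary reach-avoid problems attains this rate for all such trade-offs when $m\le4$, and for additive, generic and constant-rank trade-offs for every $m$.

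## 1 Introduction

Hamilton-Jacobi reinforcement learning (HJ-RL) scores a trajectory by its best reward and its worst safety margin (Fisac et al., 2019; Hsu et al., 2021). Sharpless et al. (2025) showed that two combinations of these quantities reduce to known problems. Their RAA value is obtained from an avoid problem followed by a reach-avoid problem, and their RR value from three reach problems. Although the optimal policies use memory, every critic is a function of the current state alone.

Both results combine the objectives by a minimum. A minimum does not let a large gain in one objective compensate for a small loss in the other. A designer who wants such compensation would use a weighted sum, and one who wants smoothness would use a softmin. Does a decomposition survive these changes, perhaps with more critics and a different Bellman update? If it does not, how many critics does an approximation need?

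**The contributions are as follows.**

1. For one goal and one hazard, we determine the exact number of critics needed beyond the avoid value, for every continuous monotone trade-off (Theorem 1). A finite Bellman equation forces every threshold task to be a finite disjunction of RAA tasks (Corollary 1).
2. For any number of goals and hazards, we classify the smooth trade-offs that have a finite Bellman equation (Theorem 2).
3. We prove the lower bound $\Omega(\varepsilon^{-n-\rho/2})$ for every smooth trade-off, and match it under a regularity condition that is automatic for $m\le4$ (Theorem 3). The lower bound allows arbitrary Bellman updates. The upper bound uses only avoid and reach-avoid solves (Section 7).

## 2 Related Works

**Value decomposition in HJ-RL.** The RAA and RR decompositions have been extended to broad classes of temporal logic tasks (Sharpless et al., 2026), together with optimal policies (So et al., 2026), and to differential games (Hirsch et al., 2026a,b). The closest result is Theorem 2 of Hirsch et al. (2026b), which joins tasks by any expression built from $\min$ and $\max$. These works allow richer temporal structure than we do, and they give sufficient conditions for decomposition. We allow arbitrary monotone combinations and prove necessary conditions and optimal sizes.

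**Limits of dynamic programming.** Rowland et al. (2019) and Marthe et al. (2023) study which statistics of a random cumulative return admit Bellman recursions. Tang et al. (2025) derive recursions for general reward aggregations, and Xu (2026) studies the dimension needed to evaluate a reward stream recursively. In our setting there is no randomness, and $m+n$ numbers evaluate any single trajectory. The whole difficulty comes from maximizing over actions.

**Separability.** The link between independent marginal rates of substitution and additive utility is classical (Leontief, 1947; Debreu, 1960), and Lemma 4 is a version of it. The matrix defining $\rho$ is the bordered mixed Hessian from the theory of information transfer (Abelson, 1980; Mount and Reiter, 2002).

**Approximation theory.** We borrow the use of the Borsuk–Ulam theorem from nonlinear widths (DeVore et al., 1989), and the relation between moments and sign changes from Karlin and Studden (1966). Our encoding step adapts max-plus projection (Fleming and McEneaney, 2000; Akian et al., 2008), whose rate $\varepsilon^{-d/2}$ in dimension $d$ is analyzed by Gaubert et al. (2011). The ranking families of Appendix C are approximate analogues of the realizers of Dushnik and Miller (1941).

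## 3 Problem Definition

Let $\langle\mathcal S,\mathcal A,f\rangle$ be a Markov decision process (MDP) with finitely many states and actions and deterministic transitions $s_{t+1}=f(s_t,a_t)$. Each state carries a label
$$\ell(s)=(r(s),q(s))\in[0,1]^m\times[0,1]^n,$$
consisting of $m\ge1$ goal rewards and $n\ge0$ safety margins. For a trajectory $\xi=(s_t)_{t\ge0}$, define coordinatewise
$$R(\xi)=\max_t r(s_t),\qquad Q(\xi)=\min_t q(s_t).$$

A **trade-off** is a continuous function $\Phi:[0,1]^{m+n}\to\mathbb R$ that is nondecreasing in each variable. Its value is
$$V_\Phi(s)=\max_{\xi:\,s_0=s}\Phi\big(R(\xi),Q(\xi)\big),$$
where all action sequences are allowed. RAA and RR correspond to $\Phi=\min$ with $(m,n)=(1,1)$ and $(2,0)$. We call $\Phi$ **smooth** if it is $C^\infty$ near the cube and all its first partial derivatives are positive.

**Definition 1.** A *Bellman scheme* for $\Phi$ with $k$ critics and error $\varepsilon$ assigns a map $v:\mathcal S\to\mathbb R^k$ to every labelled MDP so that:

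- **(B1)** $v(s)=B\big(\ell(s),(v(f(s,a)))_{a\in\mathcal A}\big)$ for all $s$;
- **(B2)** $|V_\Phi(s)-D(\ell(s),v(s))|\le\varepsilon$ for all $s$;
- **(B3)** for fixed $\mathcal S,\mathcal A,f$, the map $v$ depends continuously on the labels.

The update $B$ and readout $D$ may depend on $\Phi$, $\varepsilon$ and $\mathcal A$, but not otherwise on the MDP. We write $N_\Phi(\varepsilon)$ for the least possible $k$, and call a scheme *exact* if $\varepsilon=0$.

We do not require $B$ or $D$ to be monotone, contractive or continuous. Condition (B3) prevents packing many numbers into the digits of one. Without it, our lower bounds still hold as bounds on the number of bits stored per state.

## 4 Cascades of Reach and Avoid Problems

For $g,h:\mathcal S\to\mathbb R$, the reach, avoid and reach-avoid values are
$$V_{\rm R}[g](s)=\max_\xi\max_t g(s_t),\qquad V_{\rm A}[h](s)=\max_\xi\min_t h(s_t),$$
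$$V_{\rm RA}[g,h](s)=\max_\xi\max_t\min\Big\{g(s_t),\min_{\tau\le t}h(s_\tau)\Big\}.$$
The last satisfies $V(s)=\min\{h(s),\max\{g(s),\max_aV(f(s,a))\}\}$. The other two satisfy this equation with $h$ or $g$ omitted.

A **cascade** is a finite list of such values in which each $g(s)$ and $h(s)$ is a fixed continuous function of $\ell(s)$ and of the earlier critics at $s$. Substituting the Bellman equations in order gives (B1). Each value is 1-Lipschitz in $(g,h)$, which gives (B3). The RAA and RR decompositions of Sharpless et al. (2025) are cascades of lengths two and three.

## 5 The Need for Many Critics

Take $\Phi=R+Q$. Suppose an agent at a junction must choose among $L$ absorbing states with labels
$$\Big(1-\frac{i}{2L},\ \frac iL\Big),\qquad i=1,\dots,L.$$
Suppose it has collected no reward, and its worst margin so far is $i/L$. Safer options cannot repair that margin, and riskier options lose more than they gain. Option $i$ is therefore the unique best choice.

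Thus every option at the junction matters to some predecessor state. By (B1), a predecessor learns about the junction only through the critics there, so those critics must describe all $L$ options. For $\Phi=\min$, a past margin merely caps the payoff and never reverses a preference. Lemma 1 turns this observation into a lower bound.

## 6 Exact and Approximate Value Decomposition

All proofs are in the appendix.

### 6.1 One goal and one hazard

Let $m=n=1$. A **staircase** of length $L$ consists of numbers $u_1>\dots>u_L>u_{L+1}=0$ and $c_1<\dots<c_L$ in $[0,1]$ such that
$$\Phi(u_1,c_1)<\dots<\Phi(u_L,c_L),\qquad \Phi(u_{i+1},c_i)<\Phi(u_i,c_i)\quad(1\le i\le L).$$
Let $\operatorname{st}(\Phi)\in\{0,1,\dots,\infty\}$ be the supremum of the lengths of staircases.

**Theorem 1.** *Let $\Phi$ be any trade-off with $m=n=1$. The least number of critics that form an exact Bellman scheme together with $V_{\rm A}[q]$ is $\operatorname{st}(\Phi)$. In particular,*
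$$\operatorname{st}(\Phi)\le N_\Phi(0)\le\operatorname{st}(\Phi)+1.$$

The optimal critics are explicit. They are the first $\operatorname{st}(\Phi)$ moments of the function that maps a past margin to the best achievable payoff. For the RAA problem, $\operatorname{st}(\min)=1$.

**Corollary 1.** *If $N_\Phi(0)=k<\infty$, then every set $\{\Phi\ge\theta\}$ is a union of at most $k+1$ sets of the form $\{R\ge u,\ Q\ge c\}$. If $\Phi$ is strictly increasing in both variables on some open rectangle, then $N_\Phi(0)=\infty$.*

Each set $\{R\ge u,\ Q\ge c\}$ is an RAA task. So any exactly decomposable trade-off between a goal and a hazard is built, level by level, from RAA tasks.

### 6.2 Several goals

Call $\Phi$ **additive** if $\Phi(x)=\psi(\sum_i g_i(x_i))$ for continuous increasing functions $\psi$ and $g_i$.

**Theorem 2.**

*(i) For every trade-off with $(m,n)=(2,0)$,*
$$V_\Phi=V_{\rm R}\Big[\max\big\{\Phi(r_1,V_{\rm R}[r_2]),\ \Phi(V_{\rm R}[r_1],r_2)\big\}\Big].$$

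*(ii) A smooth trade-off has $N_\Phi(0)<\infty$ if and only if $n=0$ and either $m\le2$ or $\Phi$ is additive. In that case a cascade of at most $2^m-1$ reach problems is exact.*

The sufficiency statements follow by the argument Sharpless et al. (2025) use for RR. The main content is necessity: for the remaining smooth trade-offs, no finite scheme exists.

### 6.3 The optimal number of approximate critics

Let $\Phi$ be smooth. A **split** divides $[m]=\{1,\dots,m\}$ into a set $T$ of collected goals and a nonempty set $U$ of outstanding goals. Write a point of the cube as $(y,u,c)$, with $y\in[0,1]^T$, $u\in[0,1]^U$ and $c\in[0,1]^n$. Define
$$\rho_T(y,u,c)=\operatorname{rank}\begin{pmatrix}\nabla_u\Phi\\ (\partial_{y_i}\nabla_u\Phi)_{i\in T}\end{pmatrix}-1.$$
This counts the directions in which collected rewards can change the exchange rates among outstanding rewards. The **interaction rank** $\rho$ is the maximum of $\rho_T$ over all splits and all points of the cube. The size of the matrix gives
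$$\rho_T\le\min\{|T|,|U|-1\}\le\rho_{\max}:=\lfloor(m-1)/2\rfloor.$$

We call $\Phi$ **regular** if $\rho=0$, or if every split satisfies at least one of the following conditions:

- $\min\{|T|,|U|-1\}\le\rho$;
- $\rho_T$ is constant on a neighborhood of the cube.

**Theorem 3.** *Every smooth trade-off satisfies, as $\varepsilon\to0$,*
$$N_\Phi(\varepsilon)=\Omega(\varepsilon^{-n-\rho/2})\qquad\text{and}\qquad N_\Phi(\varepsilon)=O(\varepsilon^{-n-\rho_{\max}/2}).$$
*If $\Phi$ is regular, then*
$$N_\Phi(\varepsilon)=\Theta(\varepsilon^{-n-\rho/2}).$$
*The upper bounds are attained by cascades, and all constants depend only on $\Phi$.*

**Corollary 2.** *The rate $\Theta(\varepsilon^{-n-\rho/2})$ holds for every smooth trade-off with $m\le4$. For every $m$, the worst-case rate is $\Theta(\varepsilon^{-n-\rho_{\max}/2})$, and it holds on a $C^2$-open dense set of smooth trade-offs.*

## 7 A Cascade That Attains the Rate

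Normalize $0\le\Phi\le1$, and let $\Lambda$ be a Lipschitz constant of $\Phi$ in the maximum norm. We handle the hazards by a grid of thresholds $c$. For the goals, we must store the value-to-go as a function of the collected rewards $y$, and we do so with a dictionary.

**Definition 2.** A *dictionary* for $(U,c)$ is a finite list of continuous functions $w_j:[0,1]^T\times[0,1]\to\mathbb R$ with the following properties. Each $w_j(y,\lambda)$ increases in $\lambda$ at rate at least $\varepsilon$, and $w_j(\cdot,0)\le0$. For every $u\in[0,1]^U$ there are $\lambda_j\in[0,1]$ such that
$$\Phi(\cdot,u,c)-4\varepsilon\le\max_jw_j(\cdot,\lambda_j)\le\Phi(\cdot,u,c).\tag{1}$$

Appendix C constructs small dictionaries. Given them, perform the following steps for each $c\in(\varepsilon\mathbb Z\cap[0,1])^n$.

**Solve one avoid problem.** Let $h_c(s)$ be $1+\min_j(q_j(s)-c_j)/\varepsilon$, clipped to $[0,1]$, with $h_c\equiv1$ if $n=0$. Put
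$$F^c_\varnothing(s;y)=\min\{\Phi(y,c),V_{\rm A}[h_c](s)\}.$$

**Solve one reach-avoid problem per dictionary entry.** Process the nonempty sets $U$ in order of size. Using the dictionary for $(U,c)$, put $\tilde w_j=w_j-4(|U|-1)\varepsilon$ and define
$$\begin{aligned}
H(s;y)&=\max_{i\in U}F^c_{U\setminus\{i\}}\big(s;y,r_i(s)\big),\\
\tilde r_j(s)&=\max\{\lambda\in[0,1]:\tilde w_j(y,\lambda)\le H(s;y)\text{ for all }y\},\\
v_j&=V_{\rm RA}[\tilde r_j,h_c],\\
F^c_U(s;y)&=\max\Big\{0,\ \max_j\tilde w_j(y,v_j(s))\Big\}.
\end{aligned}$$
In the first line, $r_i(s)$ is inserted as coordinate $i$ of the collected rewards.

**Read out the value.** Return $\widehat V(s)=\max_cF^c_{[m]}(s)$.

**Proposition 1.** *These critics form a cascade, and $|\widehat V-V_\Phi|\le(4m+\Lambda)\varepsilon$. Concatenating optimal paths of its subproblems gives a trajectory within $(4m+2\Lambda)\varepsilon$ of optimal.*

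Approximation error is incurred once per goal. It does not grow with the horizon or the number of states.

## 8 Examples

| Trade-off | Critics needed |
|---|---|
| $\min\{R,Q\}$ (Sharpless et al., 2025) | at most 2, exact |
| any $\Phi(R_1,R_2)$ | at most 3, exact |
| positive weighted sum or softmin of $m$ goals | at most $2^m-1$, exact |
| the same, with $n\ge1$ hazards | $\Theta(\varepsilon^{-n})$ |
| $R_1+R_2+R_3+R_1R_2$ | $\Theta(\varepsilon^{-1/2})$ |
| $\sum_iR_i+\sum_{i\le k}R_iR_{k+i}+\sum_jQ_j$, with $2k<m$ | $\Theta(\varepsilon^{-n-k/2})$ |

The softmin $-\tau\log\sum_ie^{-x_i/\tau}$ is a standard smooth surrogate for temporal logic robustness (Pant et al., 2017). It has $\rho=0$, because the direction of $\nabla_u\Phi$ does not depend on $y$. Using it in RAA destroys every exact finite decomposition, however small $\tau>0$ is.

In the last row, a split that separates $j$ of the pairs $\{i,k+i\}$ has constant $\rho_T=\min\{j,|U|-1\}$. This trade-off is therefore regular with $\rho=k$, so every interaction rank up to $\rho_{\max}$ occurs.

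## 9 Conclusions

RAA and RR decompose for different reasons. RR decomposes because only one goal remains after the first is collected, and all monotone trade-offs agree on how to pursue a single goal. RAA decomposes because of the particular shape of the minimum. For a regular smooth trade-off, each hazard multiplies the required number of critics by $\varepsilon^{-1}$, and each unit of interaction rank multiplies it by $\varepsilon^{-1/2}$.

Our bounds are worst-case bounds over deterministic, undiscounted MDPs, and they do not address sample complexity. One case of the rate remains open: for non-regular trade-offs, which require $m\ge5$, the two bounds in Theorem 3 do not meet.

# Appendix

### Proof Notation

We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum, and $|\cdot|$ for the Euclidean norm. The vector $R_U$ is the restriction of $R$ to the coordinates in $U$. Constants $C$ and $K$ do not depend on $\varepsilon$, and $C$ may change from line to line.

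## A Proof of the Staircase Theorem

The first lemma is the source of all our lower bounds.

**Lemma 1.** *Let $y_j,u_j\in[0,1]^m$ and $c_j\in[0,1]^n$ for $1\le j\le L$. Put $\theta_j=\Phi(y_j\vee u_j,c_j)$, and suppose that for all $j$ and all $i\ne j$,*
$$\Phi(y_j,c_j)<\theta_j-2\varepsilon,\qquad \Phi(y_j\vee u_i,c_j\wedge c_i)<\theta_j-2\varepsilon.$$
*Then every Bellman scheme with error $\varepsilon\ge0$ has at least $L$ critics, not counting critics that are independent of the rewards.*

*Proof.* For $\sigma\in[-1,1]^L$, construct an MDP with the following states:

- absorbing states $e_j$, labelled $(\frac{1+\sigma_j}2u_j,c_j)$;
- a junction $o$, labelled $(\mathbf 0,\mathbf 1)$, at which action $j$ leads to $e_j$;
- states $p_j$, labelled $(y_j,c_j)$, at which every action leads to $o$.

Its values satisfy
$$V^\sigma_\Phi(p_j)=\max_i\Phi\Big(y_j\vee\tfrac{1+\sigma_i}2u_i,\ c_j\wedge c_i\Big).$$
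This is at least $\theta_j$ if $\sigma_j=1$, and less than $\theta_j-2\varepsilon$ if $\sigma_j=-1$.

Suppose fewer than $L$ critics depend on the rewards. By (B3) and the Borsuk–Ulam theorem, some $\sigma$ on the boundary of $[-1,1]^L$ satisfies $v^\sigma(o)=v^{-\sigma}(o)$. By (B1), $v^\sigma(p_j)=v^{-\sigma}(p_j)$ for every $j$. By (B2), the two values at $p_j$ differ by at most $2\varepsilon$. Choosing $j$ with $|\sigma_j|=1$ gives a contradiction. ∎

Without (B3), the same comparison shows that the $2^L$ vectors $v^\sigma(o)$ with $\sigma\in\{-1,1\}^L$ are distinct. This is the bound on bits mentioned in Section 3.

For the rest of this section, $m=n=1$. Let $\mathcal W_\beta$ be the set of functions
$$W(z)=\max_{(u,c)\in P}\Phi(u,c\wedge z),\qquad z\in[0,1],$$
where $P\subset[0,1]^2$ is finite and its largest second coordinate is $\beta$. These functions are continuous and nondecreasing.

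**Lemma 2.** *If $\operatorname{st}(\Phi)=k<\infty$, then a function $W\in\mathcal W_\beta$ is determined by $\beta$ and the moments $\int_0^1z^jW(z)\,dz$ for $0\le j<k$.*

*Proof.* Suppose distinct $W,W'\in\mathcal W_\beta$ have the same moments. Then $W-W'$ takes strictly alternating signs at some points $z_1<\dots<z_{k+1}$. Otherwise, a polynomial of degree less than $k$ with roots at the sign changes would have a nonzero integral against $W-W'$.

Let $G_i\in\{W,W'\}$ be the function that is larger at $z_i$, and put $\theta_i=G_i(z_i)$. Take a pair attaining this value, and replace its second coordinate by the minimum of that coordinate and $z_i$. This gives $(u_i,c_i)$ with
$$c_i\le z_i\wedge\beta,\qquad \Phi(u_i,c_i)=\theta_i,\qquad \Phi(u_i,c_i\wedge z)\le G_i(z)\quad\text{for all }z.$$

For $i\le k$, alternation gives
$$\theta_i\le G_i(z_{i+1})<\theta_{i+1},\qquad \Phi(u_{i+1},c_{i+1}\wedge z_i)\le G_{i+1}(z_i)<\theta_i.$$
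Since $\Phi(u_{i+1},c_{i+1})=\theta_{i+1}>\theta_i$, the second inequality forces $c_{i+1}>z_i\ge c_i$. It then gives $\Phi(u_{i+1},c_i)<\theta_i$, and hence $u_{i+1}<u_i$.

Finally, both $W(z)$ and $W'(z)$ are at least $\Phi(0,\beta\wedge z)$. Applying this to the smaller function at $z_{k+1}$ gives $\Phi(0,c_{k+1})<\theta_{k+1}$, and in particular $u_{k+1}>0$. We have constructed a staircase of length $k+1$, a contradiction. ∎

**Proof of Theorem 1.** Given a staircase of length $L$, apply Lemma 1 with $y_j=0$ and $\varepsilon=0$. For $i<j$, we have $\Phi(u_i,c_i\wedge c_j)=\theta_i<\theta_j$. For $i>j$, including $i=L+1$, we have $\Phi(u_i,c_j)\le\Phi(u_{j+1},c_j)<\theta_j$. The hypotheses therefore hold. Since $V_{\rm A}[q]$ is independent of the rewards, at least $L$ further critics are needed.

Conversely, suppose $\operatorname{st}(\Phi)=k<\infty$. Put $\beta(s)=V_{\rm A}[q](s)$ and
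$$W_s(z)=\max_{\xi:\,s_0=s}\Phi(R(\xi),Q(\xi)\wedge z).$$
Then $W_s\in\mathcal W_{\beta(s)}$ and $V_\Phi(s)=W_s(1)$. The best reward is attained either at the first state or later, so
$$W_s(z)=\max\Big\{\Phi\big(r(s),\beta(s)\wedge z\big),\ \max_aW_{f(s,a)}\big(q(s)\wedge z\big)\Big\}.\tag{2}$$

Take as critics $\beta(s)$ and the first $k$ moments of $W_s$. They are continuous in the labels. By Lemma 2 they determine $W_s$, which gives (B2).

For (B1), first compute $\beta(s)$ by the avoid equation. Then recover the successor functions by Lemma 2, apply (2), and take moments.

The bounds on $N_\Phi(0)$ follow because $V_{\rm A}[q]$ can be added to any scheme. ∎

**Proof of Corollary 1.** The set $\{\Phi\ge\theta\}$ is compact and upward closed, so it is the union of the quadrants above its minimal points. Suppose it has $L\ge2$ distinct minimal points $(u_i,c_i)$. Order them so that $u_i$ decreases and $c_i$ increases. Minimality gives $\Phi(u_{i+1},c_i)<\theta$. Choose
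$$\max_{i<L}\Phi(u_{i+1},c_i)<\theta_1<\dots<\theta_{L-1}<\theta.$$
By continuity, there are $u_i'\in(u_{i+1},u_i)$ with $\Phi(u_i',c_i)=\theta_i$. These points form a staircase of length $L-1$. Hence $L-1\le\operatorname{st}(\Phi)\le k$.

If $\Phi$ is strictly increasing in both variables on an open rectangle, then the level set through its center contains infinitely many points of the rectangle. Each is minimal in the corresponding superlevel set, so no finite $k$ is possible. ∎

## B Proof of the Classification Theorem

**Lemma 3.** *Every smooth trade-off satisfies $N_\Phi(\varepsilon)=\Omega(\varepsilon^{-n-\rho/2})$.*

*Proof.* Choose a split and a point $(y_0,u_0,c_0)$ at which $\rho_T=\rho$. A nonzero minor stays nonzero nearby, so we may take this point in the interior of the cube. Since $\nabla_u\Phi\ne0$, we can choose $\rho$ coordinates of $y$ whose rows, together with $\nabla_u\Phi$, are independent. Let $y(t)$ be $y_0$ displaced by $t\in\mathbb R^\rho$ in those coordinates, and put $\varphi(t,u,c)=\Phi(y(t),u,c)$.

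Let $\gamma=\nabla_c\varphi(0,u_0,c_0)$ and $K=1+\sup\|\nabla^2\Phi\|$, with the supremum over the cube. Define
$$W(t,c)=\varphi(0,u_0,c_0)+\nabla_t\varphi(0,u_0,c_0)\cdot t+\tfrac K2|t|^2+\tfrac12\gamma\cdot(c-c_0).$$
The $\rho+1$ equations
$$\varphi(t,u,c)=W(t,c),\qquad\nabla_t\varphi(t,u,c)=\nabla_tW(t,c)$$
hold at $(0,u_0,c_0)$, and their Jacobian in $u$ has full row rank there. The implicit function theorem gives a continuous solution $u(t,c)$ on a box around $(0,c_0)$, with $u(0,c_0)=u_0$. Shrink the box so that $u(t,c)\ge u_0/2$ and $\nabla_c\varphi\ge\frac34\gamma$ at all points used below.

Take two parameters $(t,c)$ and $(t',c')$ in the box, and put $u'=u(t',c')$. The function $W(\cdot,c')-\varphi(\cdot,u',c')$ has Hessian at least $I$. Both it and its gradient vanish at $t'$. Therefore
$$\begin{aligned}
\varphi(t,u',c\wedge c')
&\le\varphi(t,u',c')-\tfrac34\gamma\cdot(c'-c)^+\\
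&\le W(t,c')-\tfrac12|t-t'|^2-\tfrac34\gamma\cdot(c'-c)^+\\
&\le W(t,c)-\tfrac12|t-t'|^2-\tfrac14\sum_j\gamma_j|c_j-c_j'|.
\end{aligned}\tag{3}$$

Place a grid in the box with spacing $3\sqrt\varepsilon$ in each coordinate of $t$ and spacing $9\varepsilon/\gamma_j$ in $c_j$. It has $\Omega(\varepsilon^{-n-\rho/2})$ points. To each point associate the triple $(y(t),u(t,c),c)$, padding $y(t)$ with zeros on $U$ and $u(t,c)$ with zeros on $T$.

By (3), these triples satisfy the second hypothesis of Lemma 1. They satisfy the first for small $\varepsilon$, because $u(t,c)\ge u_0/2$ and the partial derivatives of $\Phi$ have a positive lower bound. ∎

**Lemma 4.** *If $\Phi$ is smooth, $m\ge3$ and $\rho=0$, then $\Phi(\cdot,c)$ is additive for each $c$.*

*Proof.* Fix $c$, and write $\Phi_i$ for the partial derivatives in the goal variables $x_i$. The condition $\rho_{\{k\}}=0$ says that $\partial_k\log\Phi_i$ is the same function $\alpha_k$ for all $i\ne k$. Put $\gamma_k=\partial_k\log\Phi_k-\alpha_k$. For $l\ne k$, choose $j\notin\{k,l\}$. Then
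$$\partial_l\gamma_k=\partial_k\partial_l(\log\Phi_k-\log\Phi_j)=\partial_k(\alpha_l-\alpha_l)=0.$$
Thus $\gamma_k$ depends only on $x_k$.

Choose $g_k$ with $g_k'>0$ and $(\log g_k')'=\gamma_k$. Every function $\log(\Phi_i/g_i')$ has gradient $(\alpha_1,\dots,\alpha_m)$. After multiplying the $g_i$ by positive constants, these functions coincide. So in the coordinates $g_i(x_i)$, all partial derivatives of $\Phi$ are equal and positive. The domain is a box, on which the level sets of the coordinate sum are convex. Hence $\Phi$ is an increasing function of $\sum_ig_i(x_i)$. ∎

**Proof of Theorem 2.** For (i), consider an optimal trajectory and the first time $\tau$ at which one of the rewards attains its maximum along it. Say this reward is $r_1$. The maximum of $r_2$ is attained at or after $\tau$, so the payoff is at most $\Phi(r_1(s_\tau),V_{\rm R}[r_2](s_\tau))$. Conversely, a payoff at least this large is achievable from any reachable state $s_\tau$, by going there and then maximizing $r_2$. The same holds with the goals exchanged, which proves (i).

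For necessity in (ii), note that $N_\Phi(\varepsilon)\le N_\Phi(0)$. If the latter is finite, Lemma 3 forces $n=\rho=0$. Lemma 4 then gives additivity when $m\ge3$.

For sufficiency, the case $m=1$ is $V_\Phi=\Phi(V_{\rm R}[r])$, and the case $m=2$ is (i). For additive $\Phi$, put $v_U(s)=\max_\xi\sum_{i\in U}g_i(R_i(\xi))$. Splitting at the first maximum as in (i) gives
$$v_\varnothing=0,\qquad v_U=V_{\rm R}\Big[\max_{i\in U}\big(g_i(r_i)+v_{U\setminus\{i\}}\big)\Big],\qquad V_\Phi=\psi(v_{[m]}).$$
This is a cascade of $2^m-1$ reach problems. ∎

## C Proof of the Rate Theorem

Throughout this section, $\Phi$ is smooth and $0\le\Phi\le1$. We first verify the cascade and then construct its dictionaries.

**Proof of Proposition 1.** The reward $\tilde r_j$ is well defined because $\tilde w_j(\cdot,0)\le0\le H$. A uniform change of $\delta$ in $H(s;\cdot)$ changes $\tilde r_j(s)$ by at most $\delta/\varepsilon$. Hence $\tilde r_j(s)$ is continuous in the label and the earlier critics, and the construction is a cascade.

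We prove two claims by induction on $|U|$.

**(a)** If $\xi$ starts at $s$ and $Q(\xi)\ge c$, then for all $y$,
$$F^c_U(s;y)\ge\Phi(y,R_U(\xi),c)-4|U|\varepsilon.$$

**(b)** If $F^c_U(s;y)>0$, then some $\xi$ starting at $s$ satisfies
$$Q(\xi)\ge c-\varepsilon\mathbf 1,\qquad\Phi(y,R_U(\xi),c)\ge F^c_U(s;y).$$

Both hold for $U=\varnothing$, since $q\ge c$ implies $h_c=1$, and $h_c>0$ implies $q\ge c-\varepsilon\mathbf 1$.

For the inductive step of (a), let $\tau$ be the first time at which some $r_i$ with $i\in U$ attains $R_i(\xi)$. The tail of $\xi$ from $\tau$ has the same maxima on $U\setminus\{i\}$. Let $\lambda_j$ be as in (1) for $u=R_U(\xi)$. By induction, for all $y$ and $j$,
$$H(s_\tau;y)\ge\Phi(y,u,c)-4(|U|-1)\varepsilon\ge\tilde w_j(y,\lambda_j).$$
Thus $\tilde r_j(s_\tau)\ge\lambda_j$. Since $h_c=1$ along $\xi$, we get $v_j(s)\ge\lambda_j$. The left inequality in (1) now gives (a).

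For the inductive step of (b), choose $j$ with $F^c_U(s;y)=\tilde w_j(y,v_j(s))>0$. Then $v_j(s)>0$. An optimal reach-avoid path stays in $\{h_c>0\}$ and reaches a state $s'$ with $\tilde r_j(s')\ge v_j(s)$. Consequently, for some $i\in U$,
$$F^c_U(s;y)\le H(s';y)=F^c_{U\setminus\{i\}}(s';y,r_i(s')).$$
Append the trajectory from $s'$ given by induction. Monotonicity of $\Phi$ gives (b).

Now apply (a) to an optimal trajectory, with $c$ obtained by rounding its margins down to the grid. This gives $\widehat V\ge V_\Phi-(4m+\Lambda)\varepsilon$. By (b), there is a trajectory with payoff at least $\widehat V-\Lambda\varepsilon$; if $\widehat V=0$, any trajectory will do. Both assertions follow. ∎

Fix a split and $c$, and write $\varphi(y,u)=\Phi(y,u,c)$. Call functions $g_1,\dots,g_N:[0,1]^U\to[-\infty,\infty)$ an **$\varepsilon$-ranking family** if for every $(\bar y,\bar u)$ there is a $j$ such that, for all $u$,
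$$g_j(u)\ge g_j(\bar u)\quad\Longrightarrow\quad\varphi(\bar y,u)\ge\varphi(\bar y,\bar u)-\varepsilon.$$

**Lemma 5.** *An $\varepsilon$-ranking family of size $N$ yields a dictionary of size $N$.*

*Proof.* Choose a finite set $P\subset[0,1]^U$ such that every $\varphi(\cdot,u)$ is uniformly within $\varepsilon$ of $\varphi(\cdot,\bar u)$ for some $\bar u\in P$. For each $j$, list $P$ as $u^{j,1},\dots,u^{j,M}$ in nondecreasing order of $g_j$. Define
$$\hat w_j(y,0)=0,\qquad\hat w_j(y,k/M)=\min_{l\ge k}\varphi(y,u^{j,l})\quad(1\le k\le M),$$
and interpolate linearly in the second argument. These functions are continuous and nondecreasing in that argument.

For $\bar u\in P$, let $M\lambda_j$ be its position in list $j$. Then $\hat w_j(\cdot,\lambda_j)\le\varphi(\cdot,\bar u)$ for all $j$. The ranking property gives $\max_j\hat w_j(\cdot,\lambda_j)\ge\varphi(\cdot,\bar u)-\varepsilon$. Hence $w_j(y,\lambda)=\hat w_j(y,\lambda)+\varepsilon(\lambda-2)$ satisfies Definition 2. ∎

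The remaining constructions use one inequality. If $\nabla^2h\succeq I$ on a convex set and $|p-\nabla h(\bar x)|\le\sqrt\varepsilon$, then completing the square gives
$$h(x)-p\cdot x\ge h(\bar x)-p\cdot\bar x-\varepsilon/2\tag{4}$$
throughout that set. Below, $p$ ranges over a $\sqrt\varepsilon$-net of a fixed ball containing all relevant gradients. In dimension $d$, such a net has $O(\varepsilon^{-d/2})$ points. It suffices to construct $C\varepsilon$-ranking families, since we can then rescale $\varepsilon$.

**Lemma 6.** *Every split has an $\varepsilon$-ranking family of size $O(\varepsilon^{-\min\{|T|,|U|-1\}/2})$, uniformly in $c$.*

*Proof.* For the exponent $|T|/2$, choose $K$ so that every $h_u(y)=\varphi(y,u)+K|y|^2/2$ has Hessian at least $I$. Put
$$g_p(u)=\min_y\,[h_u(y)-p\cdot y].$$
Given $(\bar y,\bar u)$, choose $p$ within $\sqrt\varepsilon$ of $\nabla h_{\bar u}(\bar y)$. If $g_p(u)\ge g_p(\bar u)$, then by (4),
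$$h_u(\bar y)-p\cdot\bar y\ge g_p(\bar u)\ge h_{\bar u}(\bar y)-p\cdot\bar y-\varepsilon/2,$$
which is the ranking property.

For the exponent $(|U|-1)/2$, write $u=(x,z)$ with $z$ scalar. Extend $\Phi$ smoothly to all real $z$, keeping $\partial_z\Phi$ between two positive constants. For $\theta\in[0,1]$, let $\eta_{y,\theta}(x)$ be the unique $z$ with $\varphi(y,x,z)=\theta$. By the implicit function theorem and compactness, these functions have uniformly bounded first and second derivatives. Choose $K$ so that each $K|x|^2/2-\eta_{y,\theta}(x)$ has Hessian at least $I$, and put
$$g_p(x,z)=z+p\cdot x-K|x|^2/2.$$

Given $\bar y$ and $\bar u=(\bar x,\bar z)$, let $\theta=\varphi(\bar y,\bar u)$, $\eta=\eta_{\bar y,\theta}$ and $h(x)=K|x|^2/2-\eta(x)$. Choose $p$ within $\sqrt\varepsilon$ of $\nabla h(\bar x)$. Since $\bar z=\eta(\bar x)$, the inequality $g_p(x,z)\ge g_p(\bar x,\bar z)$ and (4) give
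$$z-\eta(x)\ge[h(x)-p\cdot x]-[h(\bar x)-p\cdot\bar x]\ge-\varepsilon/2.$$
Therefore $\varphi(\bar y,x,z)\ge\theta-C\varepsilon$. ∎

**Lemma 7.** *If $\rho_T\equiv k$ near the cube, then the split has an $\varepsilon$-ranking family of size $O(\varepsilon^{-k/2})$, uniformly in $c$.*

*Proof.* We rank outcomes on a $k$-dimensional slice of the collected rewards, and transport the comparison off the slice along characteristics.

By compactness, it suffices to treat $(\bar y,\bar u,c)$ in a small product neighborhood $Y_0\times U_0\times C_0$ of a given point of the cube. We then take the union of finitely many families. Translate so that the given point has $y=0$.

Write $y=(x,z)$ with $x\in\mathbb R^k$, choosing the coordinates so that $\nabla_u\Phi$ and the rows $\partial_{x_i}\nabla_u\Phi$ are independent. Complete $(\Phi,\nabla_x\Phi)$ to local coordinates in $u$, with $(y,c)$ as parameters. The rank assumption says that $\nabla_z\Phi$ does not depend on the added coordinates. Hence, locally,
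$$\nabla_z\Phi=G(y,c,\Phi,\nabla_x\Phi)\tag{5}$$
for a smooth function $G$, which we may take to be defined on a convex neighborhood.

Fix a small closed ball $X\subset\mathbb R^k$ centered at $0$, and take $Y_0$ and $U_0$ sufficiently small relative to $X$. Choose $K\ge1$ so that
$$h_u(x)=\Phi(x,0,u,c)+K|x|^2/2$$
satisfies $I\preceq\nabla^2h_u\preceq2KI$. Define $g_p(u)=\min_{x\in X}[h_u(x)-p\cdot x]$ for $u\in U_0$, and $g_p(u)=-\infty$ otherwise.

*Transport to the slice.* Fix $\bar y=(\bar x,\bar z)\in Y_0$ and $\bar u\in U_0$. By (5), all the functions $\phi_u(x,\tau)=\Phi(x,\tau\bar z,u,c)$ with $u\in U_0$ solve the same equation
$$\partial_\tau\phi_u=\Gamma(x,\tau,\phi_u,\nabla_x\phi_u),\qquad\Gamma(x,\tau,b,\pi)=\bar z\cdot G(x,\tau\bar z,c,b,\pi).$$
The first two derivatives of $\Gamma$ are $O(|\bar z|)$. Let $x(\tau)$ solve
$$\dot x=-\nabla_\pi\Gamma(x,\tau,\phi_{\bar u},\nabla_x\phi_{\bar u}),\qquad x(1)=\bar x.$$
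For small $Y_0$, this curve stays in $\frac12X$ for $0\le\tau\le1$.

For $u\in U_0$, let $d(\tau)$ and $e(\tau)$ be the value and $x$-gradient of $\phi_u-\phi_{\bar u}$ at $(x(\tau),\tau)$. Subtract the equations for $\phi_u$ and $\phi_{\bar u}$, and also subtract their $x$-derivatives. The choice of $\dot x$ cancels the term linear in $e$ in the first difference. It cancels the term containing $\nabla_x^2(\phi_u-\phi_{\bar u})$ in the second. Since $d$ and $e$ are bounded, Taylor's theorem gives
$$|\dot d|\le C|\bar z|(|d|+|e|^2),\qquad|\dot e|\le C|\bar z|(|d|+|e|).$$
Applying Grönwall's inequality to $|d|+|e|^2$ and integrating the first bound yields
$$|d(1)-d(0)|\le C|\bar z|\big(|d(0)|+|e(0)|^2\big).\tag{6}$$

*Comparison on the slice.* Put $x_*=x(0)$, and choose $p$ within $\sqrt\varepsilon$ of $\nabla h_{\bar u}(x_*)$. This choice does not depend on $u$. Suppose $g_p(u)\ge g_p(\bar u)$, which implies $u\in U_0$.

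Write $e_0=e(0)$ and $x_1=x_*-e_0/(4K)$. For small $U_0$, we have $x_1\in X$. By (4) and the upper bound on the Hessian,
$$\begin{aligned}
h_{\bar u}(x_*)-p\cdot x_*-\frac\varepsilon2
&\le h_u(x_1)-p\cdot x_1\\
&\le h_u(x_*)-p\cdot x_*-\frac{e_0\cdot(\nabla h_u(x_*)-p)}{4K}+\frac{|e_0|^2}{16K}.
\end{aligned}$$
The vector $\nabla h_u(x_*)-p$ is within $\sqrt\varepsilon$ of $e_0$, so its inner product with $e_0$ is at least $(|e_0|^2-\varepsilon)/2$. It follows that
$$d(0)\ge\frac{|e_0|^2}{16K}-\varepsilon,$$
and hence $|d(0)|+|e_0|^2\le(16K+1)(d(0)+2\varepsilon)$.

Take $Y_0$ small enough that $(16K+1)C|\bar z|\le1$, with $C$ as in (6). Then
$$\varphi(\bar y,u)-\varphi(\bar y,\bar u)=d(1)\ge d(0)-(d(0)+2\varepsilon)=-2\varepsilon.$$
This is the ranking property with error $2\varepsilon$. ∎

**Proof of Theorem 3.** The lower bound is Lemma 3.

The cascade of Section 7 uses $O(\varepsilon^{-n})$ thresholds $c$. For each threshold, it has one avoid critic and one critic for each entry of its $2^m-1$ dictionaries. By Lemmas 5 and 6, the dictionaries can always have size $O(\varepsilon^{-\rho_{\max}/2})$.

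Suppose $\Phi$ is regular. If $\rho=0$ and $m\ge3$, Lemma 4 provides, for each $(U,c)$, the single ranking $\sum_{i\in U}g_i(u_i)$. In all other regular cases, Lemma 6 or Lemma 7 gives every split a ranking family of size $O(\varepsilon^{-\rho/2})$. Lemma 5 converts these families into dictionaries of the same size.

Both upper bounds now follow from Proposition 1, with $\varepsilon$ replaced by $\varepsilon/(4m+\Lambda)$. ∎

**Proof of Corollary 2.** A trade-off with $\rho\in\{0,\rho_{\max}\}$ is regular. For $m\le4$ we have $\rho_{\max}\le1$, so this covers every smooth trade-off.

For general $m$, the condition $\rho=\rho_{\max}$ is $C^2$-open, because it asserts that some minor is nonzero at some point. For density, put $k=\rho_{\max}$ and choose a split with $|T|=k$, so that $|U|\ge k+1$. Add $\delta\sum_{i\le k}y_iu_i$ to $\Phi$. At a point with $y=0$, the minor formed by columns $u_1,\dots,u_{k+1}$ is a polynomial in $\delta$ with leading coefficient $\pm\partial_{u_{k+1}}\Phi\ne0$. It is therefore nonzero for all sufficiently small $\delta>0$, and the perturbed function is still a smooth trade-off. ∎
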